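# Exact Regret Bounds for Convex Top-$k$ Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ classifiers are trained with surrogate losses, and Yang and Koyejo showed that this is consistent whenever the surrogate is nonnegative and top-$k$ calibrated. We make their theorem exact for all convex losses that treat the labels symmetrically. Up to the sign of the scores, such a loss is calibrated if and only if its Bayes risk drops whenever a tie between the $k$th and $(k+1)$st probabilities is broken. Its optimal regret bound is then given by a formula in the Bayes risk. Next, we determine the best linear regret bound that any convex loss can have. For $M$ classes and losses scaled to equal $1$ at the zero score, the optimal constant is an explicit combination of harmonic numbers and is at most $1+\ln(k(M-k))$. A new hinge loss attains it. Previous constants were of order $M$ for $k\le M/2$. Finally, smooth convex losses come arbitrarily close to the optimum.

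## 1 Introduction

A top-$k$ classifier scores $M$ labels, reports the $k$ with the highest scores, and errs when the true label is not among them. The error is piecewise constant in the scores, so one minimizes a surrogate instead, preferably a convex one. Yang and Koyejo (2020, Theorem 1) proved that for a nonnegative top-$k$ calibrated surrogate, vanishing surrogate regret forces vanishing top-$k$ regret.

Their theorem does not say which losses are calibrated, how fast regret transfers for a given loss, or which convex loss transfers it best. Later work gave sufficient conditions and upper bounds for particular families. We answer the first two questions for all convex symmetric losses, and the third for all convex losses.

**Main Contributions.**

- We characterize top-$k$ calibration of convex symmetric losses, without assuming differentiability or the existence of minimizers (Theorem 1).
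- We find the optimal regret bound of every such calibrated loss (Theorem 2).
- We introduce the *harmonic hinge loss*, whose normalized linear regret constant is logarithmic in $M$ (Theorem 3). For $M=1000$ and $k=5$ it is about $8.7$. We show that the calibrated hinge loss of Finocchiaro et al. (2022) has constant about $991$.
- We prove that no convex loss, symmetric or not, has a smaller constant, for any $M$ and $k$ (Theorem 4). For ordinary multiclass classification the optimum is $1+\frac12+\dots+\frac1{M-1}$.
- We give smooth convex losses that approach the optimum (Theorem 5).

### 1.1 Notation

Fix $1\le k<M$ and put $m=M-k$. Let $\Delta$ be the probability simplex on $[M]=\{1,\dots,M\}$, with vertices $e_y$ and center $u$. For $v\in\mathbb R^M$, let $v_{[j]}$ be its $j$th largest entry, $\sigma_j(v)=v_{[1]}+\dots+v_{[j]}$, and $v(J)=\sum_{i\in J}v_i$. The letter $S$ always denotes a set of $k$ labels. For $n\ge0$, put
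$$h_n=\sum_{i=1}^n\frac1i,\qquad A_n=\sum_{i=1}^nh_i=(n+1)h_n-n=(n+1)(h_{n+1}-1).$$

A *loss* is a continuous function $\psi:\mathbb R^M\times[M]\to[0,\infty)$. It is *convex* if each $\psi(\cdot,y)$ is convex. It is *symmetric* if $\psi(Ps,Py)=\psi(s,y)$ for every permutation $P$, where $Pe_y=e_{Py}$. Its conditional risk and Bayes risk are
$$L(s,\eta)=\sum_y\eta_y\psi(s,y),\qquad H(\eta)=\inf_sL(s,\eta).$$

The input space $\mathcal X$ has at least two points, and $\eta(x)$ is the label distribution at $x$. For a predictor $f:\mathcal X\to\mathbb R^M$, we write $\mathrm{Reg}_\psi(f)$ and $\mathrm{Reg}_k(f)$ for its $\psi$-risk and top-$k$ error, each minus the infimum over measurable predictors. Predictions use any fixed measurable selector $r_k$ of $k$ largest scores.

### 1.2 Related Work

For convex binary margin losses, Bartlett et al. (2006) characterized calibration and found the optimal regret bound. The general passage from conditional to population bounds is due to them, Zhang (2004) and Steinwart (2007). For $k=1$, Tewari and Bartlett (2007) characterized calibration through the geometry of the set of loss vectors. Duchi et al. (2018) and Wang and Scott (2024) gave sufficient conditions, and Ávila Pires and Szepesvári (2016) reduced several multiclass calibration functions to binary ones. Theorems 1 and 2 extend the binary results to all $M$ and $k$. They use an isotonic projection, which is classically known to solve many order-constrained problems at once (Barlow and Brunk, 1972).

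For general $k$, the existence of some regret bound follows from Calauzènes et al. (2013). Mao et al. (2024) and Cortes et al. (2024) gave explicit bounds, carrying a factor $k$, for cross entropy and related losses. Yang and Koyejo conjectured that no convex piecewise affine loss is top-$k$ calibrated. Finocchiaro et al. (2022) refuted this with a loss that for $k=1$ goes back to Fathony et al. (2016) and Duchi et al. (2018).

Calibrated polyhedral losses have linear regret bounds (Frongillo and Waggoner, 2021). Nowak-Vila et al. (2020) proved such a bound for max-min margin losses, with a constant of order $M$ when $k=1$. Cao et al. (2025) constructed smooth convex losses with linear bounds. For top-$k$ error they use a tailored prediction rule and obtain a constant of order $M$. Mohri and Zhong (2026) gave explicit smooth losses with linear bounds under argmax prediction. We know of no earlier logarithmic constant or matching lower bound, even for $k=1$.

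## 2 Top-$k$ consistency

The scores from which $S$ may be predicted form the cone
$$\mathcal C_S=\{s: s_i\ge s_j\text{ for all }i\in S,\ j\notin S\}.$$
Define
$$R(S,\eta)=\sigma_k(\eta)-\eta(S),\qquad G_S(\eta)=\inf_{s\in\mathcal C_S}L(s,\eta).$$
We call $S$ *optimal* for $\eta$ if $R(S,\eta)=0$, or equivalently if $\eta\in\mathcal C_S$. The infimum defining $H$ can be taken over a countable set, so near-minimizers can be chosen measurably. Hence
$$\mathrm{Reg}_k(f)=\mathbb E\,R\big(r_k(f(X)),\eta(X)\big),\qquad \mathrm{Reg}_\psi(f)=\mathbb E\big[L(f(X),\eta(X))-H(\eta(X))\big].\tag{1}$$

The functions $H$ and $G_S$ are concave and upper semicontinuous, being infima of linear functions. They are also lower semicontinuous. Indeed, if $\eta^n\to\eta$ and $\xi>0$, then eventually $\eta^n\ge(1-\xi)\eta$, and so $L(\cdot,\eta^n)\ge(1-\xi)L(\cdot,\eta)$.

### 2.1 Ties and clipping

**Definition 1 (Tie set).** Let $W=\{p\in\Delta:p_{[k]}=p_{[k+1]}>0\}$. For $p\in W$, put
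$$B(p)=\{i:p_i=p_{[k]}\},\qquad Q(p)=\{\eta\in\Delta:\eta_i=p_i\text{ for all }i\notin B(p)\}.$$
A *tie-break* of $p$ is a vector $p+\tau(e_i-e_j)$ with $i,j\in B(p)$ distinct and $0<\tau\le p_{[k]}$.

Two facts follow directly from the definition.

- **(T1)** A set optimal for $p$ contains some but not all of $B(p)$. Any two optimal sets differ by a permutation of $B(p)$.
- **(T2)** Averaging any $\eta\in Q(p)$ over the permutations of $B(p)$ gives $p$.

**Definition 2 (Clipping).** If $R(S,\eta)=0$, put $\pi_S\eta=\eta$. Otherwise let $t$ solve
$$\sum_{i\in S}(t-\eta_i)_+=\sum_{j\notin S}(\eta_j-t)_+,\tag{2}$$
and put $(\pi_S\eta)_i=\max(\eta_i,t)$ for $i\in S$ and $(\pi_S\eta)_j=\min(\eta_j,t)$ for $j\notin S$.

The left side of (2) minus the right side is continuous and strictly increasing in $t$. It is negative at $\min_{i\in S}\eta_i$ and positive at $\max_{j\notin S}\eta_j$. Thus $t$ is unique and lies strictly between these two numbers.

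**Proposition 1.** *If $R(S,\eta)>0$ and $p=\pi_S\eta$, then $p\in W\cap\mathcal C_S$, $\eta\in Q(p)\setminus\{p\}$, and $\langle\eta-p,s\rangle\le0$ for all $s\in\mathcal C_S$. Conversely, if $\eta$ is a tie-break of $p\in W$, then $p=\pi_S\eta$ for some $S$ with $R(S,\eta)>0$.*

*Proof.* Clipping preserves total mass by (2). It changes at least one entry inside $S$ and one outside, and sets every changed entry to $t>0$. This gives the first two claims. The vector $\eta-p$ sums to zero, is nonpositive on $S$, and is nonnegative off $S$. This gives the third. For the converse, write $\eta=p+\tau(e_i-e_j)$ and use (T1) to choose $S$ optimal for $p$ with $j\in S$ and $i\notin S$. Then $t=p_{[k]}$ solves (2). ∎

### 2.2 Top-$k$ calibration

**Definition 3 (Top-$k$ calibration).** A loss is *top-$k$ calibrated* if $G_S(\eta)>H(\eta)$ whenever $R(S,\eta)>0$.

This is the definition of Yang and Koyejo, rewritten using their Proposition 1.

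**Theorem 1.** *A convex symmetric loss $\psi$ is top-$k$ calibrated if and only if both of the following hold:*

*(a) $H(\eta)<H(p)$ for every $p\in W$ and every tie-break $\eta$ of $p$;*

*(b) $\psi(s,1)<H(u)$ for some $s$ with $s_1>\frac1M\sum_is_i$.*

*If (a) holds, exactly one of $\psi(s,y)$ and $\psi(-s,y)$ satisfies (b). If $\psi$ is top-$k$ calibrated, then for all $S$ and $\eta$,*
$$G_S(\eta)=H(\pi_S\eta).\tag{3}$$

The proof is in Appendix A.1. Condition (b) does not involve $k$. So if $H$ is strictly concave, either $\psi$ or its reflection is calibrated for every $k$.

Yang and Koyejo asked whether the binary derivative test has an analogue for more labels. When minimizers exist, it takes the following form, also proved in Appendix A.1.

**Corollary 1.** *Let $\psi$ be convex, symmetric and differentiable, and suppose $L(\cdot,p)$ has a minimizer for each $p\in W$. Then $\psi$ is top-$k$ calibrated if and only if $\partial_i\psi(s,i)<\partial_j\psi(s,i)$ for all $p\in W$, all distinct $i,j\in B(p)$, and all minimizers $s$ of $L(\cdot,p)$ that are constant on $B(p)$.*

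### 2.3 Obtaining the optimal regret bound

For $\varepsilon\in[0,1]$, let
$$\delta(\varepsilon)=\inf\{H(\pi_S\eta)-H(\eta):R(S,\eta)=\varepsilon\},$$
and let $\hat\delta$ be the greatest convex minorant of $\delta$ on $[0,1]$.

**Theorem 2.** *Let $\psi$ be convex, symmetric and top-$k$ calibrated. For every distribution and predictor,*
$$\hat\delta\big(\mathrm{Reg}_k(f)\big)\le\mathrm{Reg}_\psi(f).$$
*For each $\varepsilon$, the infimum of $\mathrm{Reg}_\psi(f)$ over distributions and predictors with $\mathrm{Reg}_k(f)=\varepsilon$ equals $\hat\delta(\varepsilon)$. This value is positive when $\varepsilon>0$.*

*Proof.* By (3), $L(s,\eta)-H(\eta)\ge\hat\delta(R(S,\eta))$ for $s\in\mathcal C_S$. The bound follows from (1) and Jensen's inequality.

By (3), continuity and compactness, the infimum defining $\delta$ is attained, $\delta$ is lower semicontinuous, and $\delta>0$ on $(0,1]$. Therefore
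$$\hat\delta(\varepsilon)=\lambda\delta(\varepsilon_1)+(1-\lambda)\delta(\varepsilon_2)$$
for some convex combination $\varepsilon=\lambda\varepsilon_1+(1-\lambda)\varepsilon_2$. This proves positivity.

Let $(S_i,\eta^i)$ attain $\delta(\varepsilon_i)$. Take two inputs with masses $\lambda,1-\lambda$ and label distributions $\eta^1,\eta^2$. Give them scores in the interior of $\mathcal C_{S_i}$ whose risks approach $G_{S_i}(\eta^i)$. Every selector returns $S_i$ there, so $\mathrm{Reg}_k=\varepsilon$, while $\mathrm{Reg}_\psi\to\hat\delta(\varepsilon)$. ∎

## 3 Surrogates with a prescribed Bayes risk

By Theorem 2, designing a loss amounts to designing its Bayes risk. A standard conjugate construction recovers a loss from it (Duchi et al., 2018; Blondel et al., 2020). For $\Phi:\Delta\to\mathbb R$ continuous, concave and permutation invariant, with $\Phi(e_1)=0$, let
$$\psi_\Phi(s,y)=\max_{q\in\Delta}\{\langle q,s\rangle+\Phi(q)\}-s_y.$$

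**Proposition 2.** *The function $\psi_\Phi$ is a convex symmetric loss with Bayes risk $\Phi$, and $\psi_\Phi(0,y)=\Phi(u)$. If $\Phi(\pi_S\eta)>\Phi(\eta)$ whenever $R(S,\eta)>0$, then $\psi_\Phi$ is top-$k$ calibrated and $G_S(\eta)=\Phi(\pi_S\eta)$.*

*Proof.* Convexity and symmetry are immediate, and taking $q=e_y$ shows $\psi_\Phi\ge0$. The Bayes risk is $\Phi$ by Fenchel biconjugation. Concavity and invariance give $0\le\Phi\le\Phi(u)$, so $\psi_\Phi(0,y)=\Phi(u)$.

By Proposition 1, the hypothesis implies (a), and hence $\Phi(u)>0=\Phi(e_1)$. So some $s$ has $\psi_\Phi(s,1)<\Phi(u)$. Taking $q=u$ shows that $s_1>\langle u,s\rangle$, which is (b). Now apply Theorem 1. ∎

Suppose $\Phi$ is affine on $\{q\in\Delta:q_1\ge\dots\ge q_M\}$. The vertices of this set are the uniform distributions $u_j$ on $[j]$, so
$$\psi_\Phi(s,y)=\max_{1\le j\le M}\Big\{\frac{\sigma_j(s)}j+\Phi(u_j)\Big\}-s_y.\tag{4}$$

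### 3.1 Cross entropy

Let $\Lambda(\varepsilon)=\frac{1+\varepsilon}2\ln(1+\varepsilon)+\frac{1-\varepsilon}2\ln(1-\varepsilon)$. For softmax cross entropy, Cortes et al. (2024) prove $\mathrm{Reg}_k\le k\Lambda^{-1}(\mathrm{Reg}_\psi)$. Theorem 2 and the usual argument for Pinsker's inequality remove the factor $k$.

**Proposition 3.** *Cross entropy satisfies $\Lambda(\mathrm{Reg}_k)\le\mathrm{Reg}_\psi$. If $M\ge2k$, then $\hat\delta=\Lambda$.*

*Proof.* Here $H$ is Shannon entropy, so (a) holds, and (b) holds at a large multiple of $e_1$. With $p=\pi_S\eta$ we have $H(p)-H(\eta)=\mathrm{KL}(\eta\|p)$.

Let $T$ be optimal for $\eta$ and let $\varepsilon=R(S,\eta)>0$. Then $\eta(T\setminus S)-\eta(S\setminus T)=\varepsilon$, while $p(T\setminus S)\le p(S\setminus T)$. The divergence does not increase if we merge the labels into $T\setminus S$, $S\setminus T$ and the rest, and then equalize the first two masses of $p$. The result is a binary divergence plus $w\Lambda(\varepsilon/w)$, where $w=\eta(S\triangle T)\le1$. By convexity of $\Lambda$, this is at least $\Lambda(\varepsilon)$.

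If $M\ge2k$, equality holds when $\eta$ equals $\frac{1-\varepsilon}{2k}$ on $S$ and $\frac{1+\varepsilon}{2k}$ on $k$ other labels. ∎

## 4 Top-$k$ hinge-like losses

Let $c_k(\psi)$ be the least $c$ such that $\mathrm{Reg}_k\le c\,\mathrm{Reg}_\psi$ for all distributions and predictors. By (1) and continuity, it is the least $c$ such that
$$R(S,\eta)\le c\,\big(G_S(\eta)-H(\eta)\big)\quad\text{for all }S,\eta.\tag{5}$$
Multiplying $\psi$ by a large number makes $c_k$ small, so comparisons need a scale. We use the *normalized constant*
$$\kappa_k(\psi)=c_k(\psi)\max_y\psi(0,y).$$
Both constants are $\infty$ if no linear bound holds. They agree under the usual hinge normalization $\psi(0,y)=1$. Define
$$K_{M,k}=1+\frac{(m+1)(h_m-1)+(m-1)(h_k-1)}M.$$
Since $h_n-1\le\ln n$, we have $K_{M,k}\le1+\ln(km)$. Also $K_{M,1}=h_{M-1}$, and $K_{M,k}=\Theta(\log M)$ uniformly over $k\le M/2$.

**Table 1.** Top-$k$ calibrated hinge-like losses.

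| Loss | Formula | Ref. | Convex | $\kappa_k$ |
|---|---|---|---|---|
| $\psi_5$ | $(1+s_{[k+1]}-s_y)_+$ | Yang and Koyejo | No | $1$ |
| $\psi_{\rm emb}$ | $\max_j\{\sigma_j(s)/j+(1-k/j)_+\}-s_y$ | Finocchiaro et al. | Yes | $\frac mM(1+\max(k,m))$ |
| $\psi_{\rm har}$ | Equation (6) | New | Yes | $K_{M,k}$ |

For the first row, note that $\psi_5(s,y)\ge\mathbf 1[y\notin S]$ on $\mathcal C_S$, with equality at the indicator vector of $S$. Thus $G_S(\eta)=1-\eta(S)$ and $G_S-H=R(S,\cdot)$. This also shows that (3) can fail without convexity. We prove the other two rows next.

### 4.1 The harmonic hinge loss

Define
$$\psi_{\rm har}(s,y)=\max_{1\le j\le M}\Big\{\frac{\sigma_j(s)}j+h_k-\frac{A_k-A_{|j-k|}}j\Big\}-s_y.\tag{6}$$
It can be evaluated with one sort. For $k=1$ it is $\max_j\{\sigma_j(s)/j+h_{j-1}\}-s_y$.

**Theorem 3.** *The loss $\psi_{\rm har}$ is convex, piecewise affine, and an upper bound on the top-$k$ error. It satisfies $\psi_{\rm har}(0,y)=K_{M,k}$, and for every distribution and predictor,*
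$$\mathrm{Reg}_k(f)\le\mathrm{Reg}_{\psi_{\rm har}}(f).$$

**Proposition 4.** *We have $c_k(\psi_{\rm emb})=1+\max(k,m)$ and $\psi_{\rm emb}(0,y)=m/M$.*

Both proofs are in Appendix A.2.

The gain also shows in the size of the scores. Every $\psi_\Phi$ is $2$-Lipschitz in the supremum norm. Rescaling $\psi_{\rm emb}$ to $c\,\psi_{\rm emb}(s/c,y)$, with $c=1+\max(k,m)$, keeps this property and gives $c_k=1$. For generic $\eta$, its optimal scores then have range $c$. The loss $\psi_{\rm har}$ always has optimal scores of range $h_k+h_m$.

### 4.2 A lower bound for all convex losses

**Theorem 4.** *Let $\psi$ be any convex loss with $c_k(\psi)<\infty$, not necessarily symmetric. Then*
$$c_k(\psi)\Big(H(u)-\frac1M\sum_yH(e_y)\Big)\ge K_{M,k}.$$
*Consequently, the minimum of $\kappa_k$ over convex losses is $K_{M,k}$, and $\psi_{\rm har}$ attains it.*

The proof is in Appendix A.3. Although the conjecture of Yang and Koyejo is false, convexity does have a cost. Relative to their nonconvex loss $\psi_5$, that cost is exactly the factor $K_{M,k}$.

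## 5 A convex, differentiable loss function

Following Cao et al. (2025), we smooth the loss by adding a strongly concave term to a polyhedral Bayes risk. Let $\Phi_{\rm har}$ be the Bayes risk of $\psi_{\rm har}$, given explicitly in Appendix A.2. For $\lambda>0$, put
$$\Phi_\lambda(q)=\Phi_{\rm har}(q)+\tfrac\lambda2\big(1-\|q\|_2^2\big).$$

**Theorem 5.** *The convex loss $\psi_{\Phi_\lambda}$ has a $1/\lambda$-Lipschitz gradient, and satisfies $c_k\le1$ and $\kappa_k\le K_{M,k}+\lambda/2$.*

*Proof.* The conjugate of a closed $\lambda$-strongly convex function has a $1/\lambda$-Lipschitz gradient. By (T2), $\|\pi_S\eta\|_2\le\|\eta\|_2$. Inequality (7) of Appendix A.2 therefore gives $\Phi_\lambda(\pi_S\eta)-\Phi_\lambda(\eta)\ge R(S,\eta)$. Apply Proposition 2 and (5), and note that $\Phi_\lambda(u)\le K_{M,k}+\lambda/2$. ∎

## 6 Conclusion

For a convex symmetric loss, the Bayes risk decides top-$k$ calibration up to a sign and determines the optimal regret bound. Among all convex losses, the best normalized linear constant is $K_{M,k}$.

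These results concern prediction by the $k$ largest scores and regret against all measurable predictors. We leave open the optimal constant under other prediction rules and for restricted function classes. We have not tested the harmonic hinge loss empirically.

## References

- Ávila Pires, B. and Szepesvári, C. Multiclass classification calibration functions. arXiv:1609.06385, 2016.
- Barlow, R. and Brunk, H. The isotonic regression problem and its dual. *JASA*, 1972.
- Bartlett, P., Jordan, M. and McAuliffe, J. Convexity, classification, and risk bounds. *JASA*, 2006.
- Blondel, M., Martins, A. and Niculae, V. Learning with Fenchel–Young losses. *JMLR*, 2020.
- Calauzènes, C., Usunier, N. and Gallinari, P. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning*, 2013.
- Cao, Y., Bao, H., Feng, L. and An, B. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025. arXiv:2505.09432.
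- Cortes, C., Mao, A., Mohri, C., Mohri, M. and Zhong, Y. Cardinality-aware set prediction and top-$k$ classification. arXiv:2407.07140, 2024.
- Duchi, J., Khosravi, K. and Ruan, F. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.
- Fathony, R., Liu, A., Asif, K. and Ziebart, B. Adversarial multiclass classification: a risk minimization perspective. *NeurIPS*, 2016.
- Finocchiaro, J., Frongillo, R., Goodwill, E. and Thilagar, A. Consistent polyhedral surrogates for top-$k$ classification and variants. *ICML*, 2022. arXiv:2207.08873.
- Frongillo, R. and Waggoner, B. Surrogate regret bounds for polyhedral losses. arXiv:2110.14031, 2021.
- Mao, A., Mohri, M. and Zhong, Y. Top-$k$ classification and cardinality-aware prediction. arXiv:2403.19625, 2024.
- Mohri, M. and Zhong, Y. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
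- Nowak-Vila, A., Bach, F. and Rudi, A. Consistent structured prediction with max-min margin Markov networks. *ICML*, 2020.
- Steinwart, I. How to compare different loss functions and their risks. *Constructive Approximation*, 2007.
- Tewari, A. and Bartlett, P. On the consistency of multiclass classification methods. *JMLR*, 2007.
- Wang, Y. and Scott, C. Unified binary and multiclass margin-based classification. *JMLR*, 2024.
- Yang, F. and Koyejo, S. On the consistency of top-$k$ surrogate losses. *ICML*, 2020. arXiv:1901.11141.
- Zhang, T. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## A Additional Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

We need two lemmas. The first shows that tied probabilities admit tied, nearly optimal scores. It assumes no symmetry, so it can also be used for Theorem 4. The second reduces the behavior of a symmetric loss at a tie to one convex function of one variable.

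**Lemma 1.** *Let $\psi$ be convex and top-$k$ calibrated, and let $p\in W$ and $\xi>0$. There is an $s$, constant on $B(p)$, such that $L(s,p)\le H(p)+\xi$ and $s\in\mathcal C_S$ for every $S$ optimal for $p$.*

*Proof.* Write $B=B(p)$ and $t=p_{[k]}$. Choose $\rho\in(0,t)$ so that $(2M+1)\rho$ is below every positive difference between entries of $p$. Let
$$Q_\rho=\{\eta\in Q(p):\eta_i\ge t-\rho\text{ for all }i\in B\}.$$
Its points satisfy $\|\eta-p\|_\infty\le M\rho$. By calibration, continuity and compactness, there is $\gamma\in(0,\rho)$ such that $R(S,\eta)\ge\rho$ implies $G_S(\eta)\ge H(\eta)+\gamma$.

For $\lambda>0$, let $s_\lambda(\eta)$ be the unique minimizer of $L(s,\eta)+\lambda\|s\|_2^2$. Comparison with $s=0$ bounds it uniformly in $\eta$, and uniqueness then makes it continuous in $\eta$. The minimum values decrease to $H(\eta)$ as $\lambda\downarrow0$, uniformly by Dini's theorem. Fix $\lambda$ such that $L(s_\lambda(\eta),\eta)<H(\eta)+\gamma$ for all $\eta$.

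By Brouwer's theorem, the map $\eta\mapsto\mathrm{Proj}_{Q_\rho}(\eta-s_\lambda(\eta))$ has a fixed point $\eta\in Q_\rho$. Put $s=s_\lambda(\eta)$. The fixed point condition says that $\eta$ minimizes $\langle s,\cdot\rangle$ on $Q_\rho$. So for $i\in B$, we can have $\eta_i>t-\rho$ only if $s_i=\min_Bs$.

Suppose $s$ is not constant on $B$. Let $i\in B$ maximize $s$ on $B$, and let $j\in B$ maximize $\eta$ on $B$. Then $\eta_i=t-\rho$, $\eta_j\ge t$ and $s_j=\min_Bs$. List all labels by decreasing score, with $i$ first and $j$ last among the members of $B$. Let $S$ consist of the first $k$ labels.

- If $S$ is optimal for $p$, then $i\in S$ and $j\notin S$ by (T1). Hence $R(S,\eta)\ge\eta_j-\eta_i\ge\rho$.
- Otherwise $p_{l'}>p_l$ for some $l\in S$ and $l'\notin S$. Hence $R(S,\eta)\ge\eta_{l'}-\eta_l\ge\rho$ by the choice of $\rho$.

In both cases $L(s,\eta)\ge G_S(\eta)\ge H(\eta)+\gamma$, a contradiction.

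Thus $s$ is constant on $B$. Since $\psi\ge0$,
$$L(s,p)\le\frac t{t-\rho}L(s,\eta)\le\frac t{t-\rho}\big(H(\eta)+\rho\big),$$
and the right side tends to $H(p)$ as $\rho\to0$. For small $\rho$, calibration at $p$ forces every $S'$ with $s\in\mathcal C_{S'}$ to be optimal for $p$. Such an $S'$ exists. Every other optimal set is its image under a permutation of $B$, and these permutations fix $s$. ∎

**Lemma 2.** *Let $\psi$ be convex and symmetric, and let $p\in W$. There is a convex $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=H(p)$ such that*
$$L(s,\eta)\ge\varphi\big(\langle\eta-p,s\rangle\big)\quad\text{for all }\eta\in Q(p),\ s\in\mathbb R^M.$$

*Proof.* Write $B=B(p)$ and $\beta=p(B)>0$, and let $V$ be the space of vectors constant on $B$. For $y\in B$, put
$$v_y=e_y-\frac1{|B|-1}\sum_{i\in B\setminus\{y\}}e_i.$$
For $w\in V$ and $x\in\mathbb R$, the value $F(w,x)=\psi(w+xv_y,y)$ does not depend on $y\in B$ and is jointly convex. Hence
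$$\varphi(x)=\inf_{w\in V}\Big\{\sum_{y\notin B}p_y\psi(w,y)+\beta F(w,x/\beta)\Big\}$$
is convex, finite and nonnegative.

Given $s$, let $\bar s$ be its mean on $B$, and obtain $w$ by replacing its entries in $B$ with $\bar s$. For $y\notin B$, averaging over permutations of $B$ gives $\psi(s,y)\ge\psi(w,y)$. For $y\in B$, averaging over permutations of $B\setminus\{y\}$ gives $\psi(s,y)\ge F(w,s_y-\bar s)$. Moreover,
$$\sum_{y\in B}\eta_y(s_y-\bar s)=\langle\eta-p,s\rangle.$$
Jensen's inequality with weights $\eta_y/\beta$ now yields the stated bound.

Taking $\eta=p$ shows $H(p)\ge\varphi(0)$. Conversely, $\varphi(0)=\inf_{w\in V}L(w,p)\ge H(p)$. ∎

Call $(\eta,s)$ an *improvement at $p$* if $\eta\in Q(p)$ and $L(s,\eta)<H(p)$. The set $\{x:\varphi(x)<\varphi(0)\}$ is an interval that omits $0$. So by Lemma 2, $\langle\eta-p,s\rangle$ is nonzero and has the same sign for all improvements at $p$. When improvements exist, call this the *sign at $p$*.

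**Proof of Theorem 1.** Steps 1 to 3 assume (a), so the sign is defined throughout $W$.

*Step 1: $H(\eta)<H(p)$ for all $\eta\in Q(p)\setminus\{p\}$.* Choose $i,j\in B(p)$ with $\eta_i>\eta_j$, and put $N=|B(p)|!$. In the average (T2), move the weight $1/N$ from the transposition $(i\,j)$ to the identity. The resulting convex combination of permutations of $\eta$ is the tie-break
$$\eta'=p+\frac{\eta_i-\eta_j}N(e_i-e_j).$$
Concavity, symmetry and (a) give $H(\eta)\le H(\eta')<H(p)$.

In particular, improvements $(e_1,s)$ at $u$ exist, and (b) says exactly that the sign at $u$ is positive. Reflecting the scores preserves $H$ and reverses the sign. This proves the assertion about $\psi(-s,y)$.

*Step 2: the sign is constant on $W$.* Fix $p\in W$ and put $\tau=p_{[k]}/2$. For each ordered pair of distinct $i,j\in B(p)$, choose $s^{ij}$ with
$$L\big(s^{ij},p+\tau(e_i-e_j)\big)<H(p).$$
If $p'\in W$ is close enough to $p$, then $B(p')\subseteq B(p)$ and $p'_{[k]}>\tau$. By continuity, the same inequalities then hold at $p'$ for $i,j\in B(p')$. For any such pair, the signs at $p$ and $p'$ both equal the sign of $s^{ij}_i-s^{ij}_j$. Thus the sign is locally constant. The set $W$ contains the segment from each of its points to $u$, so it is connected.

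*Step 3: sufficiency.* Assume (b) as well, so that all signs are positive. Let $R(S,\eta)>0$, $p=\pi_S\eta$ and $s\in\mathcal C_S$. By Proposition 1, $\langle\eta-p,s\rangle\le0$, so $(\eta,s)$ is not an improvement at $p$. Together with Step 1, this gives
$$G_S(\eta)\ge H(\pi_S\eta)>H(\eta).$$

*Step 4: necessity and (3).* Suppose $\psi$ is calibrated. Let $R(S,\eta)>0$ and $p=\pi_S\eta$, and take $s$ from Lemma 1. By symmetry, $\psi(s,\cdot)$ is constant on $B(p)$, so $L(s,\eta)=L(s,p)$. Letting $\xi\to0$ gives
$$H(\eta)<G_S(\eta)\le H(\pi_S\eta).$$
By Proposition 1, this implies (a).

Next take $\eta=u+\frac1M(e_1-e_2)$. Every set optimal for $\eta$ contains $1$ and omits $2$. Calibration therefore forces $s_1>s_2$ once $L(s,\eta)$ is close enough to $H(\eta)$. Since $H(\eta)<H(u)$, the sign at $u$ is positive, which is (b).

Steps 3 and 4 prove (3) when $R(S,\eta)>0$. If $\eta$ is in the interior of $\mathcal C_S$, then $S$ is its only optimal set. Since $H=\min_{S'}G_{S'}$, calibration gives $G_S(\eta)=H(\eta)$. Such points are dense in $\Delta\cap\mathcal C_S$, and continuity completes the proof. ∎

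**Proof of Corollary 1.** Minimizers constant on $B(p)$ exist by averaging. Let $s$ be one, let $\eta=p+\tau(e_i-e_j)$ be a tie-break, and put $\gamma=\partial_i\psi(s,i)-\partial_j\psi(s,i)$. Symmetry and $\nabla L(s,p)=0$ give
$$L(s,\eta)=H(p),\qquad\nabla L(s,\eta)=\tau\gamma(e_i-e_j).$$
If $\gamma=0$, then $H(\eta)=H(p)$ and (a) fails. Otherwise, a small gradient step gives an improvement whose sign is that of $-\gamma$. By the preceding proof, calibration is equivalent to (a) together with positivity of all signs. ∎

### A.2 Proofs of Theorem 3 and Proposition 4

For integers $a,b\ge0$, let $E(a,b)=A_a-A_{|a-b|}-\min(a,b)$.

**Lemma 3.** *The function $E$ is nondecreasing in its first argument, and $aE(a,b)+bE(b,a)\ge0$.*

*Proof.* The increment $E(a+1,b)-E(a,b)$ equals $h_{a+1}+h_{b-a}-1$ if $a<b$, and $h_{a+1}-h_{a+1-b}$ otherwise. Both are nonnegative.

Since $E(a,0)=0$, the second claim is immediate if $ab=0$. By symmetry, assume $1\le a\le b$, and put $n=b-a$. Using $A_a\ge a$ and $n+1\le b$, we obtain
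$$E(a,b)\ge-A_n\ge-b(h_{n+1}-1),\qquad E(b,a)=\sum_{i=n+1}^b(h_i-1)\ge a(h_{n+1}-1).$$
Multiply these by $a$ and $b$ respectively and add. ∎

Both proofs below use level sets. Suppose $R(S,\eta)>0$. Let $p=\pi_S\eta$, let $t$ be the clipping level, and let $\mu>0$ be the common value in (2). For $\ell\in[0,1]$, put
$$a(\ell)=\#\{i\in S:\eta_i\le\ell\},\qquad b(\ell)=\#\{j\notin S:\eta_j>\ell\}.$$
The vector $\eta$ has $k-a+b$ entries above $\ell$. The vector $p$ has $k+b$ such entries if $\ell<t$, and $k-a$ if $\ell\ge t$. Integrating counts over $\ell$ gives
$$\mu=\int_0^ta=\int_t^1b,\qquad R(S,\eta)=\int_0^1\big[\min(k,k-a+b)-(k-a)\big]=\int_0^1\min(a,b).$$
We write $\iint$ for integration over $0<\ell<t<\ell'<1$. In these integrals, $a,b$ are evaluated at $\ell$ and $a',b'$ at $\ell'$. Note that $a\le a'$ and $b\ge b'$.

**Proof of Theorem 3.** Define
$$d=(h_k,h_{k-1},\dots,h_1,-h_1,-h_2,\dots,-h_m),\qquad\Phi_{\rm har}(q)=h_k-\sum_{n=1}^Md_nq_{[n]}.$$
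Since $d$ is decreasing, the sum equals $\max_P\langle Pd,q\rangle$. So $\Phi_{\rm har}$ is concave and permutation invariant, and it vanishes at $e_1$. We have
$$d_1+\dots+d_j=A_k-A_{|j-k|}\qquad(0\le j\le M).$$
Hence (4) identifies $\psi_{\Phi_{\rm har}}$ with (6). Arranging the entries of $d$ in the order of $\eta$ gives a score of risk $\Phi_{\rm har}(\eta)$, which justifies the remark on optimal scores in Section 4.1. Also,
$$\Phi_{\rm har}(u)=h_k-\frac{A_k-A_m}M=\frac{(m-1)h_k+(m+1)h_m+k-m}M=K_{M,k}.$$

We claim that
$$\Phi_{\rm har}(\pi_S\eta)-\Phi_{\rm har}(\eta)\ge R(S,\eta).\tag{7}$$
We may assume $R(S,\eta)>0$. If $q$ has $N(\ell)$ entries above $\ell$, then
$$\sum_nd_nq_{[n]}=\int_0^1\big(A_k-A_{|N(\ell)-k|}\big)\,d\ell.$$
So the left side of (7) minus the right side equals
$$J=\int_0^tE(b,a)+\int_t^1E(a,b).$$
Multiply the first integral by $\mu=\int_t^1b$ and the second by $\mu=\int_0^ta$. The two parts of Lemma 3 give
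$$\mu J=\iint\big[b'E(b,a)+aE(a',b')\big]\ge\iint\big[b'E(b',a)+aE(a,b')\big]\ge0.$$
This proves (7).

Proposition 2 now gives (5) with $c=1$. Taking $\eta=e_y$ there shows that $\psi_{\rm har}(s,y)\ge\mathbf 1[y\notin S]$ for $s\in\mathcal C_S$. ∎

**Proof of Proposition 4.** By (4), $\psi_{\rm emb}=\psi_\Phi$ for $\Phi=1-\sigma_k$, and $\Phi(u)=m/M$. Put $n=\max(k,m)$ and suppose $R=R(S,\eta)>0$. Since $\sigma_k(p)=p(S)=\eta(S)+\mu$, we have $\Phi(p)-\Phi(\eta)=R-\mu$. As $a,b'\le n$,
$$\mu R=\iint\big[b'\min(a,b)+a\min(a',b')\big]\ge\iint(a+b')\min(a,b')\ge\Big(1+\frac1n\Big)\iint ab'=\Big(1+\frac1n\Big)\mu^2.$$
Thus $R-\mu\ge R/(n+1)$, and Proposition 2 gives $c_k\le n+1$.

For $\eta=e_1$ and $S=\{2,\dots,k+1\}$, we have $R-\mu=R/(k+1)$. For $\eta=u_{M-1}$ and $S=[k-1]\cup\{M\}$, we have $R-\mu=R/(m+1)$. Hence $c_k=n+1$. ∎

### A.3 Proof of Theorem 4

Put $c=c_k(\psi)$. Since $c$ is finite, $\psi$ is calibrated. Let $\bar H(\eta)$ be the average of $H(P\eta)$ over all permutations $P$.

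*Step 1: each clipping raises $\bar H$.* We show that
$$R(S,\eta)\le c\big(\bar H(\pi_S\eta)-\bar H(\eta)\big).\tag{8}$$
Assume $R(S,\eta)>0$, and let $p=\pi_S\eta$ and $\xi>0$. For each vector $q$ obtained by permuting $p$, choose a score $s^q$ by Lemma 1. The set $PS$ is optimal for $Pp$, so $s^{Pp}\in\mathcal C_{PS}$. By (5),
$$R(S,\eta)=R(PS,P\eta)\le c\big(L(s^{Pp},P\eta)-H(P\eta)\big).$$
Average over $P$, grouping the permutations into left cosets of the group of permutations of $B(p)$. On each coset, $Pp$ is fixed and $P\eta$ averages to $Pp$ by (T2). Since $L$ is linear in its second argument, the average of $L(s^{Pp},P\eta)$ is at most $\bar H(p)+\xi$. Letting $\xi\to0$ proves (8).

*Step 2: a sequence of clippings from $e_1$ to $u$ with total regret $K_{M,k}$.* First clip $e_1$ with $S=\{2,\dots,k+1\}$. The regret is $1$ and the result is $u_{k+1}$. If $m=1$, then $u_{k+1}=u$ and $K_{M,k}=1$, so the sequence is complete.

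Suppose $m\ge2$, and write $x^{\times j}$ for $j$ copies of $x$. We describe one round of clippings, starting from a distribution $(x^{\times(k+1)},z^{\times(m-1)})$ with gap $D=x-z>0$.

For $j=2,\dots,m$, clip
$$\Big(x^{\times(k-1)},\ \big(z+\tfrac{2D}j\big)^{\times j},\ z^{\times(m+1-j)}\Big)\quad\text{with } S=[k-1]\cup\{k+j\}.$$
The regret is $2D/j$ and the clipping level is $z+\frac{2D}{j+1}$. The result is therefore the same vector with $j+1$ in place of $j$. These steps lead from the starting distribution to $(x^{\times(k-1)},(x-D')^{\times(m+1)})$, where $D'=\frac{m-1}{m+1}D$.

Next, for $j=2,\dots,k$, clip
$$\Big(x^{\times(k+1-j)},\ \big(x-\tfrac{2D'}j\big)^{\times j},\ (x-D')^{\times(m-1)}\Big)\quad\text{with } S=[k+1]\setminus\{k+1-j\}.$$
The regret is $2D'/j$ and the clipping level is $x-\frac{2D'}{j+1}$. Again the result has $j+1$ in place of $j$.

The round ends at a distribution of the starting form with gap $\theta D$, where
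$$\theta=\frac{(k-1)(m-1)}{(k+1)(m+1)},\qquad1-\theta=\frac{2M}{(k+1)(m+1)}.$$
Its total regret is
$$2D(h_m-1)+2D'(h_k-1)=(k+1)\,D\,(1-\theta)\,(K_{M,k}-1).$$

Start at $u_{k+1}$, where $D=1/(k+1)$, and repeat. If $k=1$, one round reaches $u$. In general the gaps decrease geometrically, so the endpoints of the rounds converge to $u$ and the regrets of the rounds sum to $K_{M,k}-1$.

*Step 3: summation.* Sum (8) along the sequence and use continuity of $\bar H$. This gives
$$K_{M,k}\le c\big(\bar H(u)-\bar H(e_1)\big)=c\Big(H(u)-\frac1M\sum_yH(e_y)\Big).$$
Since $H\ge0$ and $H(u)\le\max_y\psi(0,y)$, it follows that $\kappa_k(\psi)\ge K_{M,k}$. By Theorem 3, $\psi_{\rm har}$ attains equality. ∎
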